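# Agnostic Reinforcement Learning in Partially Observable Systems without Critics or Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic policy learning in time-homogeneous partially observable Markov decision processes (POMDPs) with arbitrary state and observation spaces. Suppose there are $A$ actions, and the transition and emission densities are at most $D$ and $E$ relative to unknown probability measures. We show that, for any finite class $\Pi$ of history-dependent policies,
$$C(A,D)\,H^{O(AD)}\,(E/\epsilon)^{O(1)}\log(|\Pi|/\delta)$$
episodes of uniformly random play suffice to evaluate every policy in $\Pi$ and to compete with the best one. No class of critics or models is needed, and there is no condition on observability, rank, mixing or memory length. We also prove a lower bound of $H^{\Omega(AD)}$ for adaptive learners, so the exponent of the horizon $H$ is optimal up to a constant factor. The proof combines a transfer inequality, whose constants do not depend on the number of states, with a small family of statistical tests generated by the policies themselves.

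## 1 Introduction

In supervised learning, one can compete with a finite hypothesis class using a sample that is logarithmic in its size. In reinforcement learning (RL) under partial observability, the analogous guarantee comes from importance sampling and costs $A^H$ episodes [KMN99].

Uehara, Sekhari, Lee, Kallus and Sun [USL+22] asked whether memory-based policies can be learned agnostically at a lower cost. Their PO-bilinear actor-critic framework achieves this under three conditions. Value link functions must exist, which is a form of observability. The learner must hold a critic class containing such a function for every policy. Finally, the Bellman errors must have low rank. In their tabular and low-rank examples, the bounds are also exponential in the memory length. Later work handles unrestricted memory, but assumes a realizable model class and a quantitative form of observability [LCSJ22, LNSJ23, CBM23].

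In all of these results the learner is told a good deal about how observations relate to the hidden state. We ask:

> *Can a learner who is given only a class of memory-based policies compete with that class, using a number of episodes polynomial in the horizon?*

We show that it can, whenever the system is time-homogeneous and its densities are bounded above. Table 1 places the result among earlier ones.

**Systems with bounded densities.** Theorem 6 gives the bound in the abstract. The state and observation spaces may be continuous, and their sizes do not appear. Policies may be nonstationary and may use the whole history. For finite observation spaces, the coefficient of $\log|\Pi|$ improves to $\epsilon^{-2-\alpha}$ for any $\alpha>0$, at the price of an additive term logarithmic in the number of observations.

**Low-rank or Lipschitz transitions.** For fixed rank or dimension, polynomial sample complexity holds with a completely arbitrary sensor. This covers the low-rank POMDPs of [USL+22] with neither observability nor a model class.

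**The horizon exponent.** Every learner needs $H^{\Omega(AD)}$ episodes (Theorem 7). The number of actions therefore enters the exponent even when $D$ is constant.

| Work | Comparator policies | Given to the learner | Conditions on the system | Horizon |
|---|---|---|---|---|
| [USL+22] | fixed memory | realizable critics | low PO-bilinear rank | $\mathrm{poly}(H)$ |
| [LNSJ23, CBM23] | all | realizable models | low rank, well-conditioned futures | $\mathrm{poly}(H)$ |
| [DMM+21] | stationary, memoryless | only $\Pi$ | MDP of rank $d$ | $H^{\Theta(d)}$ |
| This paper | any memory | only $\Pi$ | bounded densities | $H^{\Theta(AD)}$ |

*Table 1: Guarantees for large observation spaces. Where the conditions of the first two rows hold, those bounds depend far more mildly on $H$ than ours.*

### 1.1 Related Works

**Agnostic RL.** The closest result is that of Dann, Mansour, Mohri, Sekhari and Sridharan [DMM+21]. In a rank-$d$ MDP, a stationary memoryless policy induces a single matrix, and the Cayley–Hamilton theorem extrapolates its rewards from random play. We borrow the idea of extrapolating from random play, and our lower bound builds on their slowly advancing combination lock. Their upper-bound argument does not apply when the rank is infinite or the decision rule changes with the history. Hardness results for agnostic RL in layered MDPs appear in [JLR+23].

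**RL and evaluation in POMDPs.** Besides the work above, [ZXZ+22] places the PO-bilinear class in a general complexity framework. Another line assumes that the system forgets its past [HW23, JK26]. An upper bound on densities does not imply forgetting. Zhang and Jiang [ZJ25] prove that evaluating history-dependent policies is exponentially hard if the policy is queried only on logged histories. Our algorithm queries it on recombined ones. Bounded transition density is known as pushforward coverability in the MDP literature [AFJ+24].

**Simulation against a class of tests.** We replace the true sensor by a simple one, using the boosting argument of [TTV09]. Tests that may consult the simulator come from multicalibration and outcome indistinguishability [HKRR18, DKR+21]. Using such simulators to turn indistinguishability into statistical closeness appears in [CDV24, MPV25]. We also use random tapes [NJ00], sample compression [LW86] and soft covering [Wyn75]. The weighted operator estimate in Appendix A is in the spirit of [CT73].

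### 1.2 Organization

Section 2 fixes the setting, and Section 3 states the two structural results. Section 4 gives examples. Section 5 presents the algorithm and its guarantees, and Section 6 the lower bound. Most proofs are in the Appendix.

## 2 Preliminary

A POMDP $M=(\mathcal S,\mathcal O,\mathcal A,b,\mathbb T,\mathbb O)$ has standard Borel state and observation spaces and $A=|\mathcal A|\ge2$ actions. An episode starts at $s_1\sim b$. At step $h\in[H]$ the agent sees $o_h\sim\mathbb O(\cdot|s_h)$ and chooses $a_h$, and then $s_{h+1}\sim\mathbb T(\cdot|s_h,a_h)$. As in [USL+22], the kernels do not depend on $h$.

A policy is a measurable, possibly randomized rule defined on all histories. We write $u$ for the policy that plays uniformly at random, and $P_M^\pi$ for the law of $\tau=(o_1,a_1,\dots,o_H,a_H)$. The return is a known function $R(\tau)\in[0,1]$, and $J_M(\pi)=\mathbb E_M^\pi R$. Sums of per-step rewards are covered by dividing by $H$. The true environment is denoted by the subscript $\star$.

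**The agnostic setup.** The learner receives a finite class $\Pi$ and must return $\hat\pi$ with $J_\star(\hat\pi)\ge\max_{\pi\in\Pi}J_\star(\pi)-\epsilon$.

**Definition 1 (Bounded densities).** A POMDP is *$D$-bounded* if some probability measure $\mu$ satisfies $b\le D\mu$ and $\mathbb T(\cdot|s,a)\le D\mu$ for all $s,a$. Its sensor is *$E$-bounded* if some probability measure $\nu$ satisfies $\mathbb O(\cdot|s)\le E\nu$ for all $s$. We write $t_{s,a}$ for the density of $\mathbb T(\cdot|s,a)$ with respect to $\mu$.

The learner knows $D$ and $E$, but not $\mathcal S$, $\mu$ or $\nu$.

**Remark 1 (Scope).** Every system with $D$ states is $D$-bounded, including deterministic ones, and a $2$-bounded kernel can have infinite rank. Time-homogeneity and the bound on transitions are both needed. The combination lock [KAL16] requires $A^{\Omega(H)}$ episodes, and it can be written with two states and time-varying kernels, or with $O(H)$ states and fixed kernels.

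**Additional notation.** We write $Pf=\int f\,dP$ and $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For finite measures, $\mathrm{Hel}^2(P,Q)\le\|P-Q\|_1$. For probability measures, $\mathrm{TV}=\frac12\|P-Q\|_1\le\mathrm{Hel}$. Two environments are *$\gamma$-close* if their trajectory laws are within $\gamma$ in total variation under every policy. The letter $C$ denotes absolute constants, and $\epsilon,\delta\in(0,1/2)$.

## 3 The Transfer Inequality and Policy-Generated Tests

### 3.1 The Transfer Inequality

Two systems that look alike under random play look alike under every policy.

**Theorem 1 (Transfer inequality).** For $\alpha\in(0,1/2]$ there is $L=L(A,D,\alpha)\ge1$ with the following property. Let $M,M'$ be $D$-bounded POMDPs with finite state spaces of any size and arbitrary sensors. Then for every $H$ and every policy $\pi$,
$$\mathrm{TV}(P_M^\pi,P_{M'}^\pi)\le\Gamma\cdot\mathrm{Hel}(P_M^u,P_{M'}^u)^{1-\alpha},\qquad \Gamma:=(LH)^{8AD+1}.$$

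The proof is in Appendix A. Its relation to link functions is as follows. Let $\Lambda^2$ be the Gram operator that measures how well random-action futures reveal each direction in the state space. A link function of small norm for a value function $v$ amounts to a bound on $\Lambda^{-1}v$, which is what observability supplies. We show that $\Lambda^{-(1-\alpha)}v$ is bounded without observability. Bounded densities limit the total energy of the transitions to $O(AD)$. We split the spectrum of $\Lambda$ into $O(AD)$ intervals of small energy, and each interval costs only one factor of $H$, however long it is.

### 3.2 Policy-Generated Tests

Theorem 1 does not yet give an algorithm. Without a model class, the law of rich observations cannot be learned in Hellinger distance. We replace this distance by a small family of tests built from the policy.

Fix $n\ge2$, $\kappa\in(0,1)$ and a finite *pool* $\mathcal P\subseteq\mathcal O$. Let $\mathfrak M(\mathcal P)$ be the set of all $D$-bounded POMDPs on the states $[n]$ whose sensors are supported on $\mathcal P$. Put
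$$\eta=\frac{\kappa}{2nH},\qquad T=\left\lceil\frac{4n\log(2n)}{\eta^2}\right\rceil .$$

**Definition 2 (Tapes and sections).** A *tape* $\omega$ lists an initial state, an observation for each $(h,i)\in[H]\times[n]$, and a next state for each $(h,i,a)$. It specifies a deterministic environment. For a policy $\sigma$ and a function $G(\tau)\in[-1,1]$, let $G^\sigma(\omega)$ be the mean of $G$ when $\sigma$ runs in that environment. A *section* of $G^\sigma$ is a function $\mathcal O\to[-1,1]$ obtained by leaving one observation entry free and fixing all other entries, with the fixed observations in $\mathcal P$.

If the entries of $\omega$ are drawn independently from the kernels of $M$, then $\mathbb E\,G^\sigma(\omega)=P_M^\sigma G$.

A *score* is a tuple $\psi=(\psi_{j,i})_{j\in\{1,2\},i\in[n]}$ of real functions on $\mathcal O$. A *grid point* $\vartheta=(b_j,\mathbb T_j,z_j)_{j=1,2}$ consists of numbers $b_j(i),\mathbb T_j(i'|i,a)\in[0,1]$ and $z_j(i)\in[-\eta T,\eta T]$, all multiples of $\eta$. Define
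$$\ell_j(\tau)=\sum_{s_{1:H}}b_j(s_1)\prod_{h<H}\mathbb T_j(s_{h+1}|s_h,a_h)\prod_{h\le H}e^{\psi_{j,s_h}(o_h)-z_j(s_h)},\qquad \varphi_{\psi,\vartheta}=\frac{\ell_1-\ell_2}{\ell_1+\ell_2},$$
with $0/0=0$.

**Definition 3 (Policy-generated tests).** A *program* for $\pi$ starts from $\psi=0$ and performs at most $T$ steps. A step chooses a grid point $\vartheta$ and a section $f$ of one of
$$R^\pi,\qquad(\varphi_{\psi,\vartheta})^u,\qquad(\varphi_{\psi,\vartheta}^2)^u,\tag{1}$$
and adds $\pm\eta f$ to one coordinate of $\psi$. The program then chooses a last grid point and outputs $\varphi_{\psi,\vartheta}$. We write $\Phi_\pi(\mathcal P)$ for the set of outputs.

A given function has at most $nH\,n^{1+nHA}|\mathcal P|^{nH}$ sections, and there are at most $(1+1/\eta)^{2n+2n^2A}(2T+1)^{2n}$ grid points. Hence
$$\#\{\text{programs}\}\le(2|\mathcal P|)^W,\qquad W=(nAH/\kappa)^C,\tag{2}$$
and each program refers to at most $nHT\le W$ pool points. A step reuses the current score without describing it again, which keeps $W$ polynomial.

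**Theorem 2 (The tests determine the value).** Let $M_1,M_2\in\mathfrak M(\mathcal P)$ and $P_j=P_{M_j}^u$. Suppose that
$$|P_1\varphi-P_2\varphi|\le\tfrac14(P_1\varphi^2+P_2\varphi^2)+10\kappa\qquad\text{for all }\varphi\in\Phi_\pi(\mathcal P).$$
Then $|J_{M_1}(\pi)-J_{M_2}(\pi)|\le8\Gamma\kappa^{(1-\alpha)/2}$.

The proof is in Appendix B. The hypothesis allows $P_1$ and $P_2$ to be mutually singular.

## 4 Examples of Systems Close to a Finite One

Our algorithm works whenever the environment is close to a $D$-bounded system with $n$ states. Its cost is polynomial in $n$, so $n$ may grow with $H$ and $1/\epsilon$.

### 4.1 Bounded Transition and Emission Densities

**Lemma 3.** A $D$-bounded POMDP with an $E$-bounded sensor is $\gamma$-close to a $2D$-bounded POMDP with $n=\lceil(32HA^2ED^3/\gamma)^2\rceil$ states.

The proof, in Appendix C, uses no continuity.

### 4.2 Low-rank and Lipschitz Transitions with Arbitrary Sensors

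**Lemma 4.** Let $M$ be $D$-bounded. Suppose $\mathcal S$ has a measurable partition into $n$ cells such that $db/d\mu$ varies by at most $\gamma/H$ on each cell, and each map $(s,s')\mapsto t_{s,a}(s')$ varies by at most $\gamma/H$ on each product of cells. Then $M$ is $\gamma$-close to a $D$-bounded POMDP with at most $n$ states.

*Proof.* Discard the $\mu$-null cells. Average the initial density over cells and the transition densities over products of cells. Each of the $H$ state draws changes by at most $\gamma/H$ in total variation. In the averaged system, the state given its cell is an independent draw from $\mu$ conditioned on that cell, and the next transition depends only on the cell. So the cells form a POMDP with the averaged sensor. ∎

**Example 1 (Low-rank transitions).** Suppose $b$ and all $\mathbb T(\cdot|s,a)$ span a space of dimension $d$. Choose among them a basis $\xi_1,\dots,\xi_d$ whose absolute determinant is at least half the supremum. By Cramer's rule, each of these measures has coefficients in $[-2,2]$. The system is therefore $2d$-bounded with $\mu=\frac1d\sum_i\xi_i$. Rounding the $Ad$ coefficient functions and the $d$ densities $d\xi_i/d\mu$ gives a partition for Lemma 4 with $n=(2dH/\gamma)^{O(Ad)}$.

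**Example 2 (Lipschitz transitions).** If $\mathcal S=[0,1]^k$ and the initial and transition densities are Lipschitz, a grid gives $n=O((H/\gamma)^k)$.

## 5 Algorithm and Complexity

### 5.1 Algorithm

The algorithm fits a finite system, built on observations it has already seen, to the tests of all policies.

---
**Algorithm 1** (Fitting to policy-generated tests). Input: $\Pi$, $R$, $D$, $n$, $\kappa$, $m$, $N$.

1. Run $u$ for $m$ episodes. From each, keep the observation at an independent uniform step. Let $\mathcal P$ consist of these points and one fixed point $o_\circ\in\mathcal O$. If $\mathcal O$ is finite, one may skip these episodes and take $\mathcal P=\mathcal O$.
2. Run $u$ for $N$ further episodes, and let $\hat P$ be their empirical law.
3. Find $\hat M\in\mathfrak M(\mathcal P)$ such that
$$|P_{\hat M}^u\varphi-\hat P\varphi|\le\tfrac14P_{\hat M}^u\varphi^2+5\kappa\qquad\text{for all }\pi\in\Pi,\ \varphi\in\Phi_\pi(\mathcal P).$$
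4. Output $\hat\pi\in\arg\max_{\pi\in\Pi}J_{\hat M}(\pi)$.
---

The algorithm is not computationally efficient. Our claims concern the number of episodes.

### 5.2 Sample Complexity

**Theorem 5 (PAC guarantee).** Fix $\alpha\in(0,1/2]$ and set $\kappa=(\epsilon/(22\Gamma))^{2/(1-\alpha)}$. Suppose the environment is $(\kappa/3)$-close to a $D$-bounded POMDP with at most $n$ states. Take
$$m=\left\lceil(nAH/\kappa)^C\log\frac{|\Pi|}\delta\right\rceil,\qquad N=\left\lceil\frac4\kappa\Big(W\log(2|\mathcal P|)+\log\frac{4|\Pi|}\delta\Big)\right\rceil .$$
With probability at least $1-\delta$, Step 3 is feasible and every solution satisfies
$$\max_{\pi\in\Pi}|J_{\hat M}(\pi)-J_\star(\pi)|\le\epsilon/2.$$
In particular, $\hat\pi$ is $\epsilon$-optimal in $\Pi$.

The proof is in Appendix D.

### 5.3 Examples

**Theorem 6 (Agnostic learning with bounded densities).** Let the environment be a $D$-bounded POMDP with an $E$-bounded sensor, and let $\Pi$ be any finite class of history-dependent policies. The conclusion of Theorem 5 holds with the following numbers of episodes.

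(a) For arbitrary $\mathcal S$ and $\mathcal O$:
$$C(A,D)\,H^{CAD}\,(E/\epsilon)^C\log(|\Pi|/\delta).$$

(b) For finite $\mathcal O$ and any $\alpha'\in(0,1]$:
$$C(A,D,\alpha')\,H^{CAD}\left(\frac{\log(|\Pi|/\delta)}{\epsilon^{2+\alpha'}}+(E/\epsilon)^C\log(2|\mathcal O|)\right).$$

*Proof.* Apply Theorem 5 with $2D$ in place of $D$, and take $n$ from Lemma 3 with $\gamma=\kappa/3$. This is not circular, because $\Gamma$ and $\kappa$ do not depend on $n$. We have $1/\kappa\le(22\Gamma/\epsilon)^4$ with $\Gamma=(LH)^{16AD+1}$. For (a), take $\alpha=1/2$. For (b), take $\mathcal P=\mathcal O$ and $\alpha=\alpha'/4$, so that $2/(1-\alpha)\le2+\alpha'$. ∎

**Arbitrary sensors.** In Examples 1 and 2, fix $A$ and the parameters of the example. Theorem 5 then gives $\mathrm{poly}(H,1/\epsilon)\log(|\Pi|/\delta)$ episodes for every sensor.

**Global optimality.** If $\Pi$ contains an optimal policy, the output is globally $\epsilon$-optimal. For instance, $\Pi$ may consist of the optimal policies of a realizable model class, or the greedy policies of a class containing the ordinary history-based $Q^\star$.

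## 6 Lower Bound

**Theorem 7 (The exponent $AD$ is necessary).** Let $A\ge2$, $D\ge4$, $r=\lfloor A/2\rfloor\lfloor D/2\rfloor$ and $H>10r$. There are a family of $4^H$ finite $D$-bounded POMDPs with $2D$-bounded sensors, a return $R$, and a class $\Pi$ of $4^H$ policies with the following property. Suppose a learner uses at most $N$ episodes and, on each member of the family, is $0.1$-optimal relative to $\Pi$ with probability at least $3/4$. Then
$$N+1\ge\frac1{20}\left(\frac{H-1}{10r}\right)^{r}.$$
This holds even if the learner is adaptive and knows the family.

The proof is in Appendix E.

## 7 Summary

In time-homogeneous POMDPs with bounded densities, a policy class alone suffices for agnostic learning, whatever the memory of its policies. The sample complexity is polynomial in the horizon, with optimal exponent $\Theta(AD)$. We have not optimized the power of $1/\epsilon$ in Theorem 6(a). We also do not know whether the bound on the sensor can be dropped for general $D$-bounded transitions.

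## References

[AFJ+24] P. Amortila, D. Foster, N. Jiang, A. Krishnamurthy, Z. Mhammedi. Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. NeurIPS, 2024.

[CBM23] F. Chen, Y. Bai, S. Mei. Partially observable RL with B-stability. ICLR, 2023. arXiv:2209.14990.

[CDV24] S. Casacuberta, C. Dwork, S. Vadhan. Complexity-theoretic implications of multicalibration. STOC, 2024.

[CT73] J.-M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Comm. Math. Phys., 1973.

[DKR+21] C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. STOC, 2021.

[DMM+21] C. Dann, Y. Mansour, M. Mohri, A. Sekhari, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS, 2021. arXiv:2106.11519.

[HKRR18] U. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.

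[HW23] Y. Hu, S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. Ann. Statist., 2023.

[JK26] P. Jordan, M. Kamgarpour. Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024.

[JLR+23] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.

[KAL16] A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.

[KMN99] M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS, 1999.

[LCSJ22] Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.

[LNSJ23] Q. Liu, P. Netrapalli, C. Szepesvári, C. Jin. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. STOC, 2023.

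[LW86] N. Littlestone, M. Warmuth. Relating data compression and learnability. Technical report, 1986.

[MPV25] C. Marcussen, A. Putterman, S. Vadhan. Characterizing the distinguishability of product distributions through multicalibration. CCC, 2025.

[NJ00] A. Ng, M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. UAI, 2000.

[TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

[USL+22] M. Uehara, A. Sekhari, J. Lee, N. Kallus, W. Sun. Provably efficient reinforcement learning in partially observable dynamical systems. arXiv:2206.12020.

[Wyn75] A. Wyner. The common information of two dependent random variables. IEEE Trans. Inform. Theory, 1975.

[ZJ25] Y. Zhang, N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. ICLR, 2025.

[ZXZ+22] H. Zhong, W. Xiong, S. Zheng, L. Wang, Z. Wang, Z. Yang, T. Zhang. GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962.

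## A Proof of Theorem 1

Throughout, $\theta=1-\alpha$.

### A.1 A Growth Lemma

Let $\mathcal H$ be a finite-dimensional complex Hilbert space. Let $\Lambda$ be a positive definite operator on $\mathcal H$ with $\|\Lambda\|\le1$ and spectral projections $P_I$. Let $\mathcal X_0,\mathcal X_1,\dots$ be $L^1$ spaces of $\mathcal H$-valued random variables, with norm $\|X\|=\mathbb E\|X\|_{\mathcal H}$. Operators on $\mathcal H$ act on them pointwise.

For linear maps $B_k:\mathcal X_{k-1}\to\mathcal X_k$, write $B_{l:k}=B_l\cdots B_{k+1}$. Let $c\ge1$, and let $e$ be a measure on $(0,1]$ of finite mass $|e|$. Call the sequence *$(c,e)$-tame* if

- (T1) $\|B_{l:k}\|\le c$ for all $k\le l$;
- (T2) $\|\Lambda B_k\Lambda^{-1}\|\le c$ for all $k$;
- (T3) $\|P_IB_k\|^2\le e(I)$ for all $k$ and all intervals $I$.

**Lemma 8.** There is $L_0=L_0(c,\alpha)$ such that every $(c,e)$-tame sequence satisfies
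$$\|\Lambda^\theta B_{l:k}\Lambda^{-\theta}\|\le\big(L_0(l-k+1)\big)^{4|e|+1}.$$

*Proof.* For $\rho\in[0,1]$, put $|X|_\rho=\|\max(\Lambda,\rho)^\theta X\|$. Spectral projections are contractions in all these norms.

The operators $\Lambda^{iy}$, $y\in\mathbb R$, are isometries. Applying the three-lines theorem to $z\mapsto\Lambda^zB_k\Lambda^{-z}$ and $z\mapsto\Lambda^zP_IB_k\Lambda^{-z}$ gives
$$|B_kX|_0\le c|X|_0,\qquad|P_IB_kX|_0\le c\,e(I)^{\alpha/2}|X|_0.\tag{3}$$

Fix an integer $K\ge0$. Let $a(\rho)$ be the least number $a\ge1$ such that $|B_{l:k}X|_0\le a|X|_\rho$ for all $X$ and all $0\le l-k\le K$. We must bound $a(0)$. By (T1) and a comparison of norms,
$$a(1)\le c,\qquad a(\rho')\le(\rho/\rho')^\theta a(\rho)\quad\text{for }0<\rho'<\rho.\tag{4}$$

Call an open interval $I=(\rho',\rho)$ *$V$-transient* if there are numbers $v_0\ge1,v_1,v_2,\dots$ with sum at most $V$, such that every product of $j$ consecutive maps $P_IB_k$ has operator norm at most $v_j$ for $|\cdot|_0$.

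**First step: a $V$-transient interval satisfies**
$$a(\rho')\le16c^3V(K+1)\,a(\rho).\tag{5}$$

By (4), we may assume $(\rho'/\rho)^\theta\le1/(4c^3V(K+1))$. Relabel the starting time as $0$, and let $|X|_{\rho'}=1$. Put $P_+=P_{[\rho,1]}$ and $P_-=P_{(0,\rho']}$. For $1\le j\le K$, define
$$Y_0=P_+X,\quad Z_0=X-Y_0,\qquad Y_j=P_+B_jZ_{j-1},\quad Z_j=B_jZ_{j-1}-Y_j.$$
By induction,
$$B_{j:0}X=Z_j+\sum_{i=0}^jB_{j:i}Y_i.\tag{6}$$

Let $\zeta=(\rho')^\theta\max_{j\le K}\|Z_j\|$, so that $|P_-Z_j|_0\le\zeta$. Since $P_+Z_{j-1}=0$,
$$P_IZ_j=P_IB_j(P_IZ_{j-1})+P_IB_j(P_-Z_{j-1}).$$
We have $|P_IZ_0|_0\le1$, and by (3) the last term has $|\cdot|_0$-norm at most $c\zeta$. Unrolling the recursion gives $|P_IZ_j|_0\le V(1+c\zeta)$. Hence
$$|Z_j|_0\le2cV(1+\zeta),\qquad|Y_j|_0\le2c^2V(1+\zeta).\tag{7}$$

Next, $\|Y_i\|\le\rho^{-\theta}|Y_i|_0$ and $(\rho')^\theta\|X\|\le1$. Solving (6) for $Z_j$ and using (T1) gives
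$$\zeta\le c+(\rho'/\rho)^\theta\,2c^3V(K+1)(1+\zeta)\le c+\tfrac12(1+\zeta).$$
Thus $1+\zeta\le4c$. Finally $|Y_i|_\rho=|Y_i|_0$, so (6) and (7) give
$$|B_{j:0}X|_0\le8c^2V+8c^3V(K+1)\,a(\rho).$$
This proves (5).

**Second step: a crude polynomial bound.** For any $e_0>0$, there are points $1=\rho_0>\dots>\rho_q=0$ with $e((\rho_{i+1},\rho_i))\le e_0$ and $q\le|e|/e_0+1$. To see this, take each $\rho_{i+1}\ge0$ as small as possible. Whenever it is positive, $e([\rho_{i+1},\rho_i))\ge e_0$.

With $e_0=(2c)^{-2/\alpha}$, (3) shows that each of these intervals is $2$-transient. Iterating (5) gives
$$a(0)\le c\,\big(32c^3(K+1)\big)^{|e|(2c)^{2/\alpha}+1}.\tag{8}$$

**Third step: improving the exponent.** Let $I$ be an open interval with $e(I)\le1/4$. The maps $2P_IB_k$ have norm at most $1$. They form a $(2c,e')$-tame sequence, where $e'=4e(\cdot\cap I)$ has mass at most $1$. Apply (8) to that sequence with $K=j$. It shows that $I$ is $V$-transient with
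$$V=\sum_{j\ge0}2^{-j}\cdot2c\,\big(256c^3(j+1)\big)^{(4c)^{2/\alpha}+1}<\infty .$$
This number depends only on $c$ and $\alpha$. Now partition with $e_0=1/4$ and iterate (5). The lemma follows with $L_0=16c^4V$. ∎

### A.2 Application to Two POMDPs

Let $\Delta=\mathrm{Hel}(P_M^u,P_{M'}^u)$ and $\beta=A^{1/\alpha}\ge2$. If $\Delta\le\beta^{-H}$, importance weighting gives $\mathrm{TV}(P_M^\pi,P_{M'}^\pi)\le A^H\Delta\le\Delta^{1-\alpha}$. So assume $\beta^{-H}<\Delta$. By convexity, we may also assume that $\pi$ is deterministic.

**The joint system.** Form the disjoint union of the two state spaces. Let $\mu$ be the equal mixture of the two reference measures, and discard $\mu$-null states. All initial and transition densities are then at most $\bar D=2D$. Let $\mathcal H=L^2(\mu)$. Let $\nu$ be the law of the observation when $s\sim\mu$, and let $\mu(s|o)$ be the posterior. Define
$$B(o,a)x=\sum_s\mu(s|o)\,x(s)\,t_{s,a}.$$

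If $x$ is an initial density, then $\langle1,B(o_k,a_k)\cdots B(o_1,a_1)x\rangle$ is the density of $o_{1:k}$ with respect to $\nu^{\otimes k}$ under the actions $a_{1:k}$. Moreover,
$$|\langle1,B(o,a)x\rangle|\le\|x\|_\infty,\qquad\|B(o,a)x\|_\infty\le\bar D\|x\|_\infty.$$
So for $M$ and $M'$ this density is at most $\bar D^k$.

We have $\|t_{s,a}\|_{L^1(\mu)}=1$, $\|t_{s,a}\|^2\le\bar D$ and $\mathbb E_{o\sim\nu}\mu(s|o)=\mu(s)$. Hence, for any rule $a=a(o)$ and any orthogonal projection $P$,
$$\mathbb E\|B(o,a)x\|_{L^1(\mu)}\le\|x\|_{L^1(\mu)},\qquad\mathbb E\|B(o,a)x\|\le\sqrt{\bar D}\,\|x\|_{L^1(\mu)},\tag{9}$$
$$\mathbb E\|PB(o,a)x\|\le\sum_s\mu(s)|x(s)|\max_{a'}\|Pt_{s,a'}\|\le\|x\|\Big(\sum_{s,a'}\mu(s)\|Pt_{s,a'}\|^2\Big)^{1/2}.\tag{10}$$
Jensen's inequality also gives $\sum_a\mathbb E\|B(o,a)x\|^2\le A\bar D\|x\|^2$.

**The Gram operator.** With $o_1,o_2,\dots$ i.i.d. from $\nu$, put
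$$q_k(x)=\sum_{a_{1:k}}\mathbb E\big|\langle1,B(o_k,a_k)\cdots B(o_1,a_1)x\rangle\big|^2\le(A\bar D)^k\|x\|^2.$$
Let $c=\beta\sqrt{A\bar D}$, and define the positive definite operator $\Lambda$ by
$$2\|\Lambda x\|^2=\sum_{k=0}^Hc^{-2k}q_k(x)+\beta^{-2H}\|x\|^2.$$
Since $\beta\ge2$, we have $\|\Lambda\|\le1$. Time-homogeneity gives $\sum_a\mathbb E\,q_k(B(o,a)x)=q_{k+1}(x)$. Bounding $q_{H+1}$ as above,
$$2\sum_a\mathbb E\|\Lambda B(o,a)x\|^2\le c^2\sum_{k=1}^Hc^{-2k}q_k(x)+2A\bar D\beta^{-2H}\|x\|^2\le2c^2\|\Lambda x\|^2.\tag{11}$$

**Tameness.** Let $\mathcal X_k=L^1(\nu^{\otimes k};\mathcal H)$. For $k\le H$, define
$$(B_kX)(o_{1:k})=B(o_k,\pi(o_{1:k}))\,X(o_{1:k-1}).$$
Then (9) gives (T1), and (11) with Cauchy–Schwarz gives (T2). By (10), (T3) holds with $e(I)=\sum_{s,a}\mu(s)\|P_It_{s,a}\|^2$, which is a measure of mass at most $A\bar D$.

**Conclusion.** Let $x_0$ be the initial density of $M$ minus that of $M'$. Then $\|x_0\|^2\le2\bar D$ and $q_0(x_0)=0$. Densities bounded by $\bar D^k$ satisfy $(p-p')^2\le4\bar D^k(\sqrt p-\sqrt{p'})^2$. By data processing, $q_k(x_0)\le4(A\bar D)^k\Delta^2$ for $k\le H$. Therefore $\|\Lambda x_0\|^2\le2\bar D\Delta^2$, and Hölder's inequality gives
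$$\|\Lambda^\theta x_0\|\le\|\Lambda x_0\|^\theta\|x_0\|^{1-\theta}\le\sqrt{2\bar D}\,\Delta^\theta.$$
The term $k=0$ in the definition of $\Lambda$ shows that $|\langle1,x\rangle|\le\sqrt2\|\Lambda x\|\le\sqrt2\|\Lambda^\theta x\|$. By Lemma 8,
$$\mathrm{TV}(P_M^\pi,P_{M'}^\pi)=\tfrac12\mathbb E|\langle1,B_{H:0}x_0\rangle|\le\sqrt{\bar D}\,\big(L_0(H+1)\big)^{8AD+1}\Delta^\theta.$$
Take $L=2L_0\sqrt{2D}$. ∎

## B Proof of Theorem 2

Write $\mathbb O_{j,i}$ for the emission law of state $i$ in $M_j$, and let $\nu$ be the average of these $2n$ laws. For a score $\psi$, define
$$\tilde{\mathbb O}_{j,i}(o)=\nu(o)\,e^{\psi_{j,i}(o)}/\nu(e^{\psi_{j,i}}).$$
Let $\tilde M_j$ be $M_j$ with this sensor. Its transitions are unchanged, so $\tilde M_j\in\mathfrak M(\mathcal P)$.

Let $\vartheta(\psi)$ be obtained by rounding the initial and transition probabilities of $M_1,M_2$ down to multiples of $\eta$, and rounding each $\log\nu(e^{\psi_{j,i}})$ up. This is a grid point whenever $|\psi|\le\eta T$.

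**Constructing the program.** Start from $\psi=0$. Suppose some section $f$ of a function in (1), with $\vartheta=\vartheta(\psi)$, satisfies $|\mathbb O_{j,i}f-\tilde{\mathbb O}_{j,i}f|>\eta$ for some $(j,i)$. Choose the sign of $f$ so that the difference is positive, add $\eta f$ to $\psi_{j,i}$, and repeat.

The potential $\sum_{j,i}\mathrm{KL}(\mathbb O_{j,i}\|\tilde{\mathbb O}_{j,i})$ is nonnegative and starts at most $2n\log(2n)$. By Hoeffding's lemma, each step lowers it by
$$\eta\,\mathbb O_{j,i}f-\log\tilde{\mathbb O}_{j,i}(e^{\eta f})\ge\eta(\mathbb O_{j,i}f-\tilde{\mathbb O}_{j,i}f)-\eta^2/2>\eta^2/2.$$
So the process stops in fewer than $T$ steps. For the final score, $\varphi=\varphi_{\psi,\vartheta(\psi)}$ belongs to $\Phi_\pi(\mathcal P)$.

**Comparing $M_j$ with $\tilde M_j$.** Change the laws of the $nH$ observation entries of a random tape from $\mathbb O$ to $\tilde{\mathbb O}$, one at a time. Given the other entries, each function in (1) is a section in the entry being changed. Each change therefore moves its mean by at most $\eta$. With $\tilde P_j=P_{\tilde M_j}^u$, we obtain
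$$|J_{M_j}(\pi)-J_{\tilde M_j}(\pi)|\le\kappa/2,\qquad|P_jG-\tilde P_jG|\le\kappa/2\quad\text{for }G\in\{\varphi,\varphi^2\}.\tag{12}$$

**Comparing $\tilde M_1$ with $\tilde M_2$.** Let $Q_j(\tau)=\ell_j(\tau)A^{-H}\prod_h\nu(o_h)$. By the direction of rounding, $Q_j\le\tilde P_j$. Its total mass is at least $(1-n\eta)^He^{-H\eta}\ge1-\kappa$. Hence $\|Q_j-\tilde P_j\|_1\le\kappa$, and $|Q_jG-P_jG|\le2\kappa$ for $G\in\{\varphi,\varphi^2\}$.

The factors $\nu(o_h)$ cancel in the ratio defining $\varphi$, so
$$\chi:=\sum_\tau\frac{(Q_1(\tau)-Q_2(\tau))^2}{Q_1(\tau)+Q_2(\tau)}=Q_1\varphi-Q_2\varphi=Q_1\varphi^2+Q_2\varphi^2.$$
The hypothesis now gives $\chi\le4\kappa+\frac14(\chi+4\kappa)+10\kappa$, that is, $\chi\le20\kappa$. Since $\mathrm{Hel}^2(Q_1,Q_2)\le\chi$, the triangle inequality yields
$$\mathrm{Hel}(\tilde P_1,\tilde P_2)\le(\sqrt{20}+2)\sqrt\kappa\le7\sqrt\kappa.$$
Theorem 1 gives $|J_{\tilde M_1}(\pi)-J_{\tilde M_2}(\pi)|\le7\Gamma\kappa^{(1-\alpha)/2}$. Together with (12), this proves the theorem. ∎

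## C Proof of Lemma 3

Let $g(o|s)\le E$ be the emission density with respect to $\nu$. For a signed measure $\xi$ on $\mathcal S$, put
$$\|\xi\|_*=\sum_a\iint\Big|\int g(o|s)\,t_{s,a}(s')\,\xi(ds)\Big|\,\nu(do)\,\mu(ds')\le A\|\xi\|_1.$$
Start the true system from two state laws $\xi_1,\xi_2$, under any policy. The laws of the first triple $(o,a,s')$ differ by at most $\|\xi_1-\xi_2\|_*$ in total variation, and hence so do the laws of the whole future.

**The finite system.** Draw $s^1,\dots,s^n$ independently from $\mu$. For a probability density $w\le D$, let $\bar w=\frac1n\sum_jw(s^j)\delta_{s^j}$, and let $Z_w$ be its mass. Put $\hat w=\bar w/Z_w$ if $Z_w\ge1/2$, and let $\hat w$ be uniform on the sample otherwise. In both cases $\|\hat w-\bar w\|_1\le3|Z_w-1|$, and each index has weight at most $2D/n$.

The finite system has states $i\in[n]$ and sensor $\mathbb O(\cdot|s^i)$. Its initial and transition laws are $\hat w$ for $w=db/d\mu$ and $w=t_{s^i,a}$. It is $2D$-bounded.

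**One-step errors.** For these choices of $w$, denote $\|\hat w-w\mu\|_*$ by $\delta_0$ and $\delta_{i,a}$. Condition on $s^i$ in the second case. For fixed $(o,a',s')$, the integral of $g(o|\cdot)\,t_{\cdot,a'}(s')$ against $\bar w$ is an average of $n$ terms in $[0,ED^2]$. All but at most one are i.i.d. with the correct mean. Hence
$$\mathbb E\|\bar w-w\mu\|_*\le2AED^2/\sqrt n,\qquad\text{and likewise}\qquad\mathbb E|Z_w-1|\le2D/\sqrt n.$$
Each of $\delta_0,\delta_{i,a}$ therefore has mean at most $8AED^2/\sqrt n$. Fix a sample for which
$$\delta_0+\frac1n\sum_{i,a}\delta_{i,a}\le16A^2ED^2/\sqrt n.$$

**Summing the errors.** In hybrid $h$, the first $h$ states come from the finite system and the later ones from the true kernels. Hybrids $0$ and $1$ differ by at most $\delta_0$. For $h\ge1$, hybrids $h$ and $h+1$ differ by at most the mean of $\delta_{i,a_h}$, where $i$ is the index at step $h$. This mean is at most $\frac{2D}n\sum_{i,a}\delta_{i,a}$. The total is at most $32HA^2ED^3/\sqrt n\le\gamma$. ∎

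## D Proof of Theorem 5

We first show that the pool supports a good stand-in for the environment.

**Lemma 9.** With probability at least $1-\delta/2$, there is $M^\circ\in\mathfrak M(\mathcal P)$ such that, for all $\pi\in\Pi$, $\varphi\in\Phi_\pi(\mathcal P)$ and $G\in\{\varphi,\varphi^2\}$,
$$|P_{M^\circ}^uG-P_\star^uG|\le3\kappa,\qquad|J_{M^\circ}(\pi)-J_\star(\pi)|\le3\Gamma\kappa^{(1-\alpha)/2}.$$

*Proof.* Let $\gamma=\kappa/3$, and let $M$ be the finite system that is $\gamma$-close to the environment, padded to $n$ states. If $\mathcal P=\mathcal O$ is used, take $M^\circ=M$. Otherwise, let $\nu_0$ be the law of a sampled pool point, and let $\hat\nu$ be the empirical law of the $m$ points.

**Removing rare observations.** Let $\nu$ be the average of the $n$ emission laws of $M$, and put $p=\gamma/H$. By the Hahn decomposition, there is a set $F$ with $\nu_0\le p\nu$ on $F$ and $\nu_0\ge p\nu$ off $F$. Under $u$, an episode meets $F$ with probability at most $H\nu_0(F)\le\gamma$ in the environment, and so at most $2\gamma$ in $M$.

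Let $M^\flat$ report $o_\circ$ in place of every observation in $F$. Then $\mathrm{TV}(P_M^u,P_{M^\flat}^u)\le2\gamma$. By the triangle inequality and Theorem 1,
$$\|P_{M^\flat}^u-P_\star^u\|_1\le2\kappa,\qquad|J_{M^\flat}(\pi)-J_\star(\pi)|\le\gamma+\Gamma(2\sqrt\gamma)^{1-\alpha}.\tag{13}$$

**Moving to the pool.** The emission laws of $M^\flat$ have the form
$$\mathbb O_i^\flat=w_i\cdot\nu_0+(1-\nu_0(w_i))\,\delta_{o_\circ},\qquad0\le w_i\le n/p.$$
Define the sensor $\mathbb O_i^\circ$ of $M^\circ$ by replacing $w_i\cdot\nu_0$ with $w_i\cdot\hat\nu$ and normalizing. Suppose that
$$|\hat\nu(w_if)-\nu_0(w_if)|\le\eta\tag{14}$$
holds for a function $|f|\le1$ and for the constant $1$. Then $|\mathbb O_i^\circ f-\mathbb O_i^\flat f|\le2\eta$.

Consider any of $R^\pi$, $\varphi^u$ and $(\varphi^2)^u$. Change the observation entries of its random tape from $M^\flat$ to $M^\circ$, one at a time. At each change, condition on the state entries and on the observations already changed, which lie in $\mathcal P$. Integrate out the later observations under $M^\flat$. What remains is a function $f$ of the current entry. If (14) holds for all such $f$, the total change is at most $2nH\eta=\kappa$. Together with (13), this gives the lemma.

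**Uniformity.** Name pool points by their indices. Each such $f$ is specified by $\pi$, a program, a choice among the three functions, and a partial tape. By (2), there are at most $|\Pi|(2m+2)^{W'}$ specifications, each naming at most $W'$ points, where $W'=(nAH/\kappa)^C$.

Fix a specification and condition on the points it names. Since $M^\flat$ does not depend on the pool, $f$ is now fixed, and the other points are i.i.d. from $\nu_0$. By Hoeffding's inequality, with probability at least $1-\delta'$ the left side of (14) is at most
$$\frac np\left(\frac{2W'}m+\sqrt{\frac{2\log(2/\delta')}m}\right).$$
Take a union bound over $i$, the specifications and the constant function. The stated $m$, with $C$ large enough, makes all these bounds at most $\eta$ with probability at least $1-\delta/2$. ∎

*Proof of Theorem 5.* Given the pool, the tests form a fixed finite family, independent of $\hat P$. By Bernstein's inequality, (2) and the choice of $N$, with probability at least $1-\delta/2$ every test satisfies
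$$|\hat P\varphi-P_\star^u\varphi|\le\sqrt{\tfrac\kappa2P_\star^u\varphi^2}+\tfrac\kappa3\le\tfrac14P_\star^u\varphi^2+\kappa.$$
On this event and that of Lemma 9,
$$|P_{M^\circ}^u\varphi-\hat P\varphi|\le3\kappa+\tfrac14(P_{M^\circ}^u\varphi^2+3\kappa)+\kappa\le\tfrac14P_{M^\circ}^u\varphi^2+5\kappa.$$
So $M^\circ$ is feasible in Step 3. For any feasible $\hat M$, the pair $(\hat M,M^\circ)$ satisfies the hypothesis of Theorem 2 for every $\pi\in\Pi$. Therefore
$$|J_{\hat M}(\pi)-J_\star(\pi)|\le11\Gamma\kappa^{(1-\alpha)/2}=\epsilon/2.\qquad∎$$

## E Proof of Theorem 7

Put $k=\lfloor A/2\rfloor$, $d=\lfloor D/2\rfloor$ and $p=10r/(H-1)\le1$, so that $r=kd$.

**The family.** A state consists of a counter $c\in\mathbb Z_d$, a password $v\in\mathbb F_2$, and registers $x_0,\dots,x_k\in\{\pm1\}$. Initially $c=0$ and $x_0=1$, and everything else is uniform. An action is a pair $(i,v')\in\{0,\dots,k-1\}\times\mathbb F_2$. If $A$ is odd, one action is duplicated.

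At each transition, the counter increases by one with probability $p$. We say that it *wraps* when it moves from $d-1$ to $0$. The password and all registers are redrawn uniformly, with one exception. If $v'=v$, the old bit $x_i$ is placed in register $i+1$ when the counter wraps, and in register $i$ otherwise.

For $w\in\mathbb F_2^{2H}$, the sensor of $M_w$ draws a uniform $y\in\mathbb F_2^{2H}$ and reports
$$\big(c,\ x_k,\ y,\ v+\langle w,y\rangle\big).$$
Relative to uniform measures, the initial and transition densities are at most $2d\le D$, and the emission density is at most $4d\le2D$.

The return is $1$ if a $k$-th wrap is observed and the observation showing it has $x_k=1$. Otherwise it is $0$.

**A good policy.** The policy $\pi_w$ decodes $v$ and plays $(i,v)$, where $i$ is the number of wraps so far, capped at $k-1$. Let $\Pi=\{\pi_w\}$. Let $\Theta$ be the number of transitions the counter needs for $r$ increments. It is a sum of $r$ geometric variables with mean $1/p$ each. In $M_w$, the policy $\pi_w$ earns $1$ whenever $\Theta\le H-1$. Markov's inequality gives $J_{M_w}(\pi_w)\ge0.9$.

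**A null system.** Let $M_w^0$ be $M_w$ with a uniform initial bit $x_0$. In $M_w^0$, given $w$, the earlier transcript and the current counter, the vector $(v,x_0,\dots,x_k)$ is uniform. This follows by induction, because a transition keeps at most one of the unobserved bits $x_0,\dots,x_{k-1}$ and redraws everything else. So the law of the transcript does not depend on $w$, and every policy has value at most $1/2$.

**Coupling.** Draw $w$ uniformly. Run the learner for $N$ episodes, and then run its output for one more. Couple $M_w$ and $M_w^0$ so that only the values of the initial bits differ. The transcripts agree until some episode's initial bit arrives in register $k$.

An arrival requires $\Theta\le H-1$ and correct passwords in the first $\Theta$ transitions of that episode. In the null system, given the transcript, this imposes $\Theta$ linear equations on the uniform vector $w$, with coefficient vectors $y_1,\dots,y_\Theta$. If these vectors are linearly independent, the equations hold with probability $2^{-\Theta}$. Given $\Theta\le H-1$, the vectors are dependent with probability at most $2^{\Theta-2H}\le2^{-\Theta}$. So each episode has an arrival with probability at most
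$$2\,\mathbb E\,2^{-\Theta}=2\left(\frac p{1+p}\right)^r\le2p^r.$$

It follows that $\mathbb E\,J_{M_w}(\hat\pi)\le\frac12+2(N+1)p^r$. A successful learner has $\mathbb E\,J_{M_w}(\hat\pi)\ge\frac34\cdot0.8=0.6$. Hence $N+1\ge p^{-r}/20$. ∎
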